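# A potential-function proof of the complexity of the cubic Newton method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We are concerned with the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x), \tag{1.1}$$

for a smooth function $f\colon\mathbb{R}^n\to\mathbb{R}$ that need not be convex, and with the cost of finding a point where $\|\nabla f(x)\|\le\varepsilon$. When the Hessian is Lipschitz continuous, the cubic Newton method of Nesterov and Polyak (2006) finds one in $\mathcal{O}(\varepsilon^{-3/2})$ iterations. Cartis et al. (2011) obtained the same order with an adaptive regularization parameter $\sigma$ in place of the Lipschitz constant.

Goyens and Grapiglia (2025, Theorem 3.5) showed that the Lipschitz assumption can be dropped if $f\in\mathcal{C}^3$ and the sublevel set

$$\mathcal{L}_f(x_0):=\{x\in\mathbb{R}^n : f(x)\le f(x_0)\} \tag{1.2}$$

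is bounded. They confine all trial points to a compact convex set and deduce that trials with large $\sigma$ are accepted. They then follow the usual three-stage count, found for instance in Birgin et al. (2017) and Grapiglia and Nesterov (2017): bound $\sigma$ along the run, bound the number of rejected trials in terms of the accepted ones, and bound the number of accepted trials.

This note proves their theorem from one pointwise lemma and one observation: for a suitable constant $M$, the quantity

$$\Phi(x,\sigma):=24\,M^{1/2}\varepsilon^{-3/2}\,\big(f(x)-f_{\rm low}\big)+\Big|\log_2\frac{\sigma}{M}\Big| \tag{1.3}$$

falls by at least one at every trial but the last. This replaces all three stages. We never bound $\sigma$ along the run, and we do not count the two kinds of trials separately. The assumptions and constants of Goyens and Grapiglia are kept. The argument also covers large initial values of $\sigma$, for which their formula needs a correction (Remark 3.3).

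Several ingredients come from earlier work.

- Curtis and Scheinberg (2020, Section 4) analyze adaptive methods, including cubic regularization, with potentials that decrease at both accepted and rejected steps. One of these, for a line search on strongly convex functions, contains the logarithm of the step size. Their framework takes a uniform bound on the step-size parameter as an input, which the absolute value in (1.3) makes unnecessary here.
- The estimates in our lemma go back to Nesterov and Polyak (2006), and we use the inexact form given by Goyens and Grapiglia (2025). We prove them again below.
- The idea that a large $\sigma$ forces a step short enough for local smoothness to apply is also used by Jerad (2026) and Fang et al. (2026), for other variants of the method under other assumptions.

## 2 The cubic Newton method

For $x\in\mathbb{R}^n$ and $\sigma>0$, the Taylor polynomial and the regularized model are

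$$T_x(y):=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle\nabla^2f(x)(y-x),y-x\rangle,$$

$$m_{x,\sigma}(y):=T_x(y)+\tfrac{\sigma}{6}\|y-x\|^3.$$

Norms are Euclidean, or induced by the Euclidean norm. The cubic term has gradient $\frac\sigma2\|y-x\|(y-x)$. If $f\in\mathcal C^3$ and $\|\mathrm{D}^3f\|\le L$ on the segment $[x,y]$, Taylor's formula with integral remainder gives

$$|f(y)-T_x(y)|\le\tfrac L6\|y-x\|^3,\qquad \|\nabla f(y)-\nabla T_x(y)\|\le\tfrac L2\|y-x\|^2. \tag{2.1}$$

Algorithm 1 is the method of Goyens and Grapiglia (2025), with its two nested loops written as one. The trial points are the same.

> **Algorithm 1** Adaptive and inexact cubic Newton method
>
> **Step 0.** Given $\varepsilon>0$, $\sigma_0\ge\sigma_{\min}>0$ and $x_0\in\mathbb{R}^n$, set $(x,\sigma)\leftarrow(x_0,\sigma_0)$.
>
> **Step 1.** If $\|\nabla f(x)\|\le\varepsilon$, return $x$.
>
> **Step 2.** Compute any $y$ with
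> $$m_{x,\sigma}(y)\le f(x)\quad\text{and}\quad\|\nabla m_{x,\sigma}(y)\|\le\tfrac\sigma4\|y-x\|^2. \tag{2.2}$$
> If
> $$f(x)-f(y)\ge\frac{1}{12\sqrt\sigma}\|\nabla f(y)\|^{3/2}, \tag{2.3}$$
> *accept*: $(x,\sigma)\leftarrow(y,\max\{\sigma_{\min},\sigma/2\})$. Otherwise *reject*: $(x,\sigma)\leftarrow(x,2\sigma)$. Go to Step 1.

Step 2 can always be carried out, because the model is coercive and its global minimizers satisfy (2.2). The updates keep $x\in\mathcal{L}_f(x_0)$ and $\sigma\ge\sigma_{\min}$.

A *trial* is one execution of Step 2. After the initial evaluation at $x_0$, each trial costs at most one evaluation of each of $f$, $\nabla f$ and $\nabla^2f$. Like Goyens and Grapiglia (2025, equation (3.22)), we count evaluations by counting trials.

## 3 Convergence and complexity analysis

We work under two assumptions.

**A1.** *The set $\mathcal{L}_f(x_0)$ is bounded.*

**A2.** *The function $f$ belongs to $\mathcal{C}^3(\mathbb{R}^n)$.*

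The lemma concerns a single trial and a ball of arbitrary radius around the current point.

**Lemma 3.1.** *Assume A2. Let $\nabla f(x)\ne0$ and $\delta>0$, and suppose that $\|\mathrm{D}^3f\|\le L$ on the closed ball $B[x;\delta]$. If*

$$\sigma\ge\max\Big\{\frac{6\|\nabla f(x)\|}{\delta^2}+\frac{3\|\nabla^2f(x)\|}{\delta},\ 2L\Big\}, \tag{3.1}$$

*then every $y$ satisfying (2.2) is accepted.*

*Proof.* Let $r=\|y-x\|$. If $r>\delta$, then

$$m_{x,\sigma}(y)-f(x)\ge\frac{r^3}{6}\Big(\sigma-\frac{6\|\nabla f(x)\|}{r^2}-\frac{3\|\nabla^2f(x)\|}{r}\Big)>0,$$

contrary to (2.2). So $r\le\delta$ and (2.1) applies. With (2.2) and $L\le\sigma/2$, it gives

$$f(x)-f(y)\ge m_{x,\sigma}(y)-f(y)\ge\frac{\sigma-L}{6}r^3\ge\frac{\sigma r^3}{12},$$

$$\|\nabla f(y)\|\le\|\nabla m_{x,\sigma}(y)\|+\frac{\sigma+L}{2}r^2\le\sigma r^2.$$

Eliminating $r$ yields (2.3). □

To state the theorem, we recall the constant of Goyens and Grapiglia (2025, equations (3.4) and (3.5)). Let $R(x)$ be the largest root of

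$$\sigma_{\min}R^2=3\|\nabla^2f(x)\|\,R+6\|\nabla f(x)\|. \tag{3.2}$$

It is continuous in $x$, and positive when $\nabla f(x)\neq0$. Let $R_{x_0}$ be its maximum on the compact set $\mathcal{L}_f(x_0)$, and let $\Omega$ be the closed convex hull of the balls $B[x;R_{x_0}]$ with $x\in\mathcal{L}_f(x_0)$. Since $\Omega$ is compact, $\|\mathrm{D}^3f\|$ is bounded on it. Let $L_\Omega$ be any such bound.

**Theorem 3.2 (Complexity of Algorithm 1).** *Assume A1 and A2, let $f\ge f_{\rm low}$ on $\mathbb{R}^n$, and put $M:=\max\{\sigma_{\min},4L_\Omega\}$. For every $\sigma_0\ge\sigma_{\min}$, Algorithm 1 returns a point with $\|\nabla f(x)\|\le\varepsilon$ after at most*

$$1+24\,(f(x_0)-f_{\rm low})\,M^{1/2}\varepsilon^{-3/2}+\Big|\log_2\frac{\sigma_0}{M}\Big| \tag{3.3}$$

*trials. If $\sigma_0\le M$, this number is at most*

$$2+24\,(f(x_0)-f_{\rm low})\max\{\sigma_{\min},4L_\Omega\}^{1/2}\varepsilon^{-3/2}+\log_2\frac{\max\{\sigma_{\min},2L_\Omega\}}{\sigma_0}. \tag{3.4}$$

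*Proof.* Consider a trial at $(x,\sigma)$ after which the algorithm does not stop, and write $t=\log_2(\sigma/M)$. We show that it lowers the potential (1.3) by at least one.

*The trial is rejected.* Apply Lemma 3.1 with $\delta=R(x)$ and $L=L_\Omega$. By (3.2), the first entry of the maximum in (3.1) equals $\sigma_{\min}\le\sigma$. Rejection therefore forces $\sigma<2L_\Omega\le M/2$, so $t<-1$. The update keeps $x$ and replaces $t$ by $t+1$, and $\Phi$ falls by exactly one.

*The trial is accepted.* Then $\|\nabla f(y)\|>\varepsilon$, so by (2.3) the first term of $\Phi$ falls by at least $2\sqrt{M/\sigma}=2^{1-t/2}$. The second term becomes at most $|t-1|$, since raising $\sigma/2$ to $\sigma_{\min}\le M$ can only bring it closer to $M$. Hence $\Phi$ falls by at least

$$2^{1-t/2}+\big(|t|-|t-1|\big)\ \ge\ \begin{cases}2-1, & t\le0,\\ 2(1-t)+(2t-1), & 0<t<1,\\ 0+1, & t\ge1,\end{cases}$$

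where the middle line uses $2^{-t/2}\ge e^{-t}\ge1-t$. Each line equals one.

As $\Phi\ge0$, there are at most $\Phi(x_0,\sigma_0)$ such trials. Adding the last trial gives (3.3). For $\sigma_0\le M$, the bound (3.4) follows from $M\le2\max\{\sigma_{\min},2L_\Omega\}$. □

The proof is complete, and does not depend on the two remarks that follow.

**Remark 3.3 (Large $\sigma_0$).** Formula (3.4) is the bound of Goyens and Grapiglia (2025, Theorem 3.5). They do not state the condition $\sigma_0\le M$, but they use it when they bound every accepted parameter, including the first, by $M$. Some such condition is needed: $\Omega$ does not depend on $\sigma_0$, so (3.4) tends to $-\infty$ as $\sigma_0\to\infty$.

The bound (3.3) has no such restriction, and its growth in $\sigma_0$ is sharp. Take $f(x)=x^2/2$ on $\mathbb{R}$, with $x_0=1$, $\varepsilon=1/2$ and $\sigma_{\min}=M=1$. Since $|x|\le1$, condition (2.2) gives $|y-x|\le\sqrt{6/\sigma}$. Also $\sigma\ge2^{-j}\sigma_0$ after $j$ trials. Stopping after $N$ trials therefore requires

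$$\frac12\le\sum_{j=0}^{N-1}\sqrt{6\cdot2^j/\sigma_0}\le6\sqrt{2^N/\sigma_0},$$

so $N\ge\log_2\sigma_0-8$.

**Remark 3.4 (The set $\Omega$ is dispensable).** We introduced $\Omega$ only to recover the known constant. The proof of (3.3) works for any $M>0$ such that $M\ge\sigma_{\min}$ and every rejected trial has $\sigma<M/2$. By Lemma 3.1 with $\delta=1$, it thus works for any positive

$$M\ge\max\Big\{\sigma_{\min},\ \max_{x\in\mathcal{L}_f(x_0)}\big(12\|\nabla f(x)\|+6\|\nabla^2f(x)\|\big),\ 4\max_{\operatorname{dist}(z,\mathcal{L}_f(x_0))\le1}\|\mathrm{D}^3f(z)\|\Big\}.$$

This version holds even for $\sigma_0>\sigma_{\min}=0$. The order $\varepsilon^{-3/2}$ therefore requires neither a floor on $\sigma$ nor a set known in advance to contain all trial points.
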